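# Test Loss Guarantees for Approximate SVMs, and the Losses that Admit Them

Claude

*Autonomous unpublished manuscript*

**Abstract**

An approximate SVM solver returns a classifier whose normalized training cost is within $\epsilon$ of the optimum. We ask whether its test loss is close to that of the exact SVM when the parameter $C$ stays fixed and the sample grows. Throughout, the examples are i.i.d. with norm at most one, and there is no bias term. For the hinge loss and $\epsilon\le1$, we prove that the two test losses differ with high probability by $O(\sqrt{(1+C)\epsilon})$, up to factors logarithmic in $C$ and $\epsilon$, for every distribution, dimension and sample size. Up to these factors, the rate is optimal when $C\ge1$. A constant number of coordinate ascent steps per example therefore tracks the test hinge loss of the exact SVM, on average over time. We also characterize the convex, Lipschitz, nonincreasing, nonnegative losses, not minimized at zero, for which the difference vanishes uniformly with $\epsilon$: they are exactly those with no bounded maximal affine piece. For the misclassification rate of the SVM, no such guarantee holds.

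## 1 Introduction

Online SVM solvers often reach the test performance of the exact SVM in a single pass [Bordes et al., 2005]. Usunier et al. [2010] gave a partial explanation. They proved that $O(C/\epsilon^2)$ coordinate ascent steps per example keep the normalized training cost within $\epsilon$ of its moving optimum, on average. To complete the explanation, one must show that this accuracy carries over to test data with no loss in the sample size $n$.

Existing theory does not supply this step. Keeping $C$ fixed amounts to a regularization coefficient of order $1/n$. The exact SVM can then overfit by a constant amount for arbitrarily large $n$. Analyses of approximate optimization [Bottou and Bousquet, 2008, Sridharan et al., 2008] compare the computed solution with a population optimum, and so pay for this overfitting however small $\epsilon$ is. Margin bounds [Grønlund et al., 2020] and stability bounds [Bousquet and Elisseeff, 2002, Bousquet et al., 2020] pay for it too. Nor can one argue that the two solutions make similar predictions. The cost can be almost flat in directions that change every prediction by a constant.

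We compare the two solutions directly and obtain two results.

* For the hinge loss, all $\epsilon$-accurate solutions overfit by the same amount, up to $\tilde O(\sqrt{C\epsilon})$, uniformly in the distribution and in $n$ (Theorem 4).
* Among the losses specified in section 2, accuracy carries over uniformly to the test loss if and only if the loss has no bounded maximal affine piece (Theorem 6). It does for the hinge, smoothed hinge and logistic losses. It does not for any piecewise linear loss with three or more pieces, such as the reject-option loss of Bartlett and Wegkamp [2008].

The second result shows that the first cannot follow from convexity and Lipschitz continuity alone.

The closest technique is the analysis of exact SVMs through their support vectors [Campi and Garatti, 2021, Hanneke and Kontorovich, 2021]. We borrow its principle that examples beyond the margin have no influence on the solution. An approximate solution may depend on every example, so we first replace it with exact solutions of a few perturbed problems. In another direction, Tan and Bellec [2026] estimate the test error of solver iterates in nonsmooth regression with Gaussian features. We make no such distributional assumption.

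Section 2 fixes the notation and section 3 gives the perturbation lemma. Section 4 treats the hinge loss and section 5 general losses. Section 6 shows the limits of the results.

## 2 Setup

Let $z_i=y_ix_i$ be drawn independently from a distribution $Q$ on the unit ball of a separable Hilbert space. A loss $\ell$ is *admissible* if it is convex, nonincreasing and 1-Lipschitz, with $0\le\inf\ell<\ell(0)\le1$. The two constants equal to one are normalizations that can be absorbed in $C$. The strict inequality excludes losses whose exact solution is always zero. The hinge loss is $h(m)=[1-m]_+$.

Write $\ell_i(w)=\ell(\langle w,z_i\rangle)$ and
$$P_n(w)=\tfrac12\|w\|^2+C\sum_{i=1}^n\ell_i(w),\qquad \epsilon_n(w)=\frac{P_n(w)-P_n(w^*)}{Cn},$$
where $w^*=w_n^*$ minimizes $P_n$. This is the accuracy criterion of Usunier et al. [2010]. The test and training losses are $R(w)=\mathbb E_Q\,\ell(\langle w,z\rangle)$ and $R_n(w)=\frac1n\sum_i\ell_i(w)$.

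Strong convexity and $P_n(0)\le Cn$ give
$$\|w^*\|^2\le2Cn,\qquad\|w-w^*\|^2\le2Cn\,\epsilon_n(w),\qquad R_n(w)\le1+\epsilon_n(w).\tag{1}$$
Expanding $\|w\|^2$ around $w^*$ then gives $|R_n(w)-R_n(w^*)|\le\epsilon_n(w)+2\sqrt{\epsilon_n(w)}$. Hence
$$|R(w)-R(w^*)|\le\epsilon_n(w)+2\sqrt{\epsilon_n(w)}+X(w),\tag{2}$$
where
$$X(w)=\big|(R-R_n)(w)-(R-R_n)(w^*)\big|.$$
Our task is to bound $X$. The letter $c$ denotes absolute constants.

We use the following consequence of the contraction and bounded difference inequalities [Boucheron et al., 2013]. Let $z_1,\dots,z_N$ be fixed points of the unit ball, $\sigma_i$ independent fair signs, and $\phi_i$ 1-Lipschitz functions with $\phi_i(0)=0$ and $|\phi_i|\le L$ on $[-r,r]$. Then $Y=\sup_{\|v\|\le r}|\sum_i\sigma_i\phi_i(\langle v,z_i\rangle)|$ satisfies
$$\mathbb EY\le2r\sqrt N,\qquad\Pr\big(Y>2r\sqrt N+L\sqrt{2N\tau}\big)\le e^{-\tau}.\tag{3}$$
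One may always take $L=r$. By symmetrization, the same bounds hold up to constants for the deviation of an i.i.d. sum from its mean.

## 3 Tilting Lemma

An approximate minimizer of a convex function is close to the exact minimizer of a linearly tilted function [Brøndsted and Rockafellar, 1965]. We need the tilt to come from a small set that does not depend on the function.

Fix points $z_1,\dots,z_{2n}$ of the unit ball. For $\eta>0$ and real $k\ge1$, let $\mathcal G(\eta,k)$ be the set of sums of at most $k$ vectors $\pm\eta z_i$, with repetitions allowed. It contains $0$. Counting multisets gives
$$\log|\mathcal G(\eta,k)|\le H(k):=k\log\big(e(1+4n/k)\big).$$
Note that $H$ is increasing, $H(k)\ge k$, and $e^{H(k)}\ge6n$.

**Lemma 1** *Let $f$ be continuous and 1-strongly convex, and let $u(g)$ minimize $f-\langle g,\cdot\rangle$. Suppose $f(w)-\min f\le r^2/2$ and $0<\eta\le r$. Then some $g\in\mathcal G(\eta,r^2/\eta^2)$ satisfies*
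$$\|u(g)-w\|\le r,\qquad\max_{i\le2n}|\langle u(g)-w,z_i\rangle|\le\eta.$$

*Proof:* Let $\Phi(g)$ be the suboptimality of $w$ for $f-\langle g,\cdot\rangle$. Then $\Phi(0)\le r^2/2$, and strong convexity gives
$$\Phi(g)\ge\tfrac12\|u(g)-w\|^2,\qquad\Phi(g+v)\le\Phi(g)+\langle v,u(g)-w\rangle+\tfrac12\|v\|^2.$$
Start from $g=0$. While some $i$ has $|\langle u(g)-w,z_i\rangle|>\eta$, add to $g$ the vector $v=\pm\eta z_i$ that makes $\langle v,u(g)-w\rangle$ negative. Each step lowers $\Phi$ by more than $\eta^2/2$. The process stops within $r^2/\eta^2$ steps, with $\Phi(g)\le r^2/2$. $\square$

The proof is a collapsing sum of the kind used by Shalev-Shwartz and Singer [2007]. For $f=\frac12\|\cdot\|^2$ we have $u(g)=g$, and the lemma is the perceptron covering argument of Zhang [2002].

## 4 Guarantees and Analysis

### 4.1 The Analysis Technique

Fix $\epsilon>0$ and put
$$r=\sqrt{2C\epsilon n},\qquad\rho=r/\sqrt n,\qquad D=10(1+C)(1+\epsilon),\qquad W=\{w:\epsilon_n(w)\le\epsilon\}.$$
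By (1), $W$ lies within distance $r$ of $w^*$, and every point within distance $2r$ of $w^*$ has norm at most $\sqrt{Dn}$.

Draw $2n$ examples and a uniformly random *balanced* sign vector $\sigma$, with $n$ signs of each kind. The examples with $\sigma_i=-1$ form the training set. The others form an independent ghost sample. Independent fair signs are balanced with probability at least $1/(3n)$, so passing from independent to balanced signs multiplies a probability by at most $3n$.

For $\tau\ge1$, with probability at least $1-2e^{-\tau}$,
$$\sum_{i\le2n}\ell_i(w)\le Bn\quad\text{for all }w\in W,\qquad B=cD\sqrt\tau.\tag{4}$$
Indeed, the training half contributes at most $(1+\epsilon)n$. Pair the two halves, swap each pair at random, and apply (3) twice. This bounds the difference between the halves by $cn\sqrt{D\tau}$ on the ball of radius $\sqrt{Dn}$.

In the next two lemmas the $2n$ points are fixed. For any sign vector, let $u(\sigma,g)$ minimize
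$$\tfrac12\|u\|^2+C\sum_{\sigma_i=-1}\ell_i(u)-\langle g,u\rangle.$$
The first lemma is the only step specific to the hinge loss. It says that the *advantage* $A_i(u,v)=[h_i(v)-h_i(u)]_+$ of an exact solution $u$ over any nearby $v$ is about the same on both halves.

**Lemma 2** *Let $\ell=h$, let $\mathcal G=\mathcal G(\eta,k)$, and let $L,M>0$ and $\tau\ge1$. With probability at least $1-e^{-\tau-k}$ over balanced signs, every $u=u(\sigma,g)$ with $g\in\mathcal G$ and every $v$ with $\|v-u\|\le M$ satisfy*
$$\Big|\sum_i\sigma_i\min\{A_i(u,v),L\}\Big|\le cM\sqrt n+cL\sqrt{n(\tau+H(k))}.$$

*Proof:* Take independent signs and fix $g$. Suppose $u(\sigma,g)=u$ and $\langle u,z_i\rangle>1$. Flipping $\sigma_i$ does not change the objective near $u$, so by convexity $u$ remains its minimizer. Thus, conditionally on $u(\sigma,g)=u$, the signs of the examples with $\langle u,z_i\rangle>1$ are independent and fair.

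Put $a_i=\langle u,z_i\rangle$, $d_i=\langle u-v,z_i\rangle$, and
$$f(a,d)=\min\{[h(a-d)-h(a)]_+,L\},\qquad f_0(d)=\min\{[d]_+,L\}.$$
For $a\le1$ we have $f(a,d)=f_0(d)$. The sum to be bounded therefore equals
$$\sum_i\sigma_if_0(d_i)+\sum_{i:\,a_i>1}\sigma_i\big(f(a_i,d_i)-f_0(d_i)\big).$$
Both $f_0$ and $f(a,\cdot)$ are nondecreasing and 1-Lipschitz, vanish at $0$, and take values in $[0,L]$. Their difference is thus 1-Lipschitz and bounded by $L$.

Apply (3) to the first sum, and conditionally on $u$ to the second, with $\tau+4H(k)$ in place of $\tau$. After a union bound over $g$ and the passage to balanced signs, the failure probability is at most $3n(|\mathcal G|+1)e^{-\tau-4H(k)}\le e^{-\tau-k}$. $\square$

Individual losses can be of order $\sqrt n$. The second lemma handles these large values and keeps $n$ out of the final bounds.

**Lemma 3** *Let $\ell$ be admissible, $B,L,\tau\ge1$, and $M\le2\sqrt{Dn}$. With probability at least $1-e^{-\tau}$ over balanced signs, all $u,v$ of norm at most $\sqrt{Dn}$ with $\|u-v\|\le M$ and $\sum_i[\ell_i(u)-L]_+\le Bn$ satisfy*
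$$\Big|\sum_i\sigma_i[\ell_i(u)-\ell_i(v)-4L]_+\Big|\le cn(B+D)L^{-1/8}+c\sqrt{MBn\tau}.$$

*Proof:* Let $x_i=\ell_i(u)-\ell_i(v)$ and $\phi_b(x)=\min\{[x-4b]_+,4b\}$. Then $[x-4L]_+=\sum_b\phi_b(x)$, where $b$ ranges over $L,2L,4L,\dots$ Only the levels with $4b<M$ contribute.

At such a level put $\eta=b^{3/4}$ and $k=Dn/\eta^2\ge1$. Lemma 1 with $f=\frac12\|\cdot\|^2$ gives $u',v'\in\mathcal G(\eta,k)$ whose margins are within $\eta$ of those of $u,v$. Let $x_i'=\ell_i(u')-\ell_i(v')$, so that $|x_i-x_i'|\le2\eta\le2b$.

If $\phi_b(x_i)$ or $\phi_b(x_i')$ is nonzero, then $\ell_i(u)>2b\ge L+b$. There are at most $Bn/b$ such indices. Hence
$$\sum_i|\phi_b(x_i)-\phi_b(x_i')|\le2Bnb^{-1/4},\qquad\sum_i\phi_b(x_i')^2\le16bBn.$$
Apply Hoeffding's inequality to every pair $(u',v')$ satisfying the second bound. Outside an event of balanced probability at most $6ne^{2H(k)}e^{-\tau-4H(k)}\le e^{-\tau-k}$,
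$$\Big|\sum_i\sigma_i\phi_b(x_i')\Big|\le c\sqrt{bBn(\tau+H(k))}.$$
Since $H(k)\le cDn\eta^{-5/3}$, we have $bH(k)\le cDnb^{-1/4}$. Summing the geometric series in $b$ gives the bound. The values of $k$ are at least one and differ by factors of at least two, so $\sum_be^{-k}\le1$. $\square$

### 4.2 Transfer Inequality for the Hinge Loss

Let $\Lambda(\epsilon)=1+|\log C|+|\log\epsilon|$.

**Theorem 4** *Let $\ell$ be the hinge loss. For every $Q$, $n$, $C>0$ and $\delta\in(0,1)$, with probability at least $1-\delta$, every $w\ne w^*$ satisfies*
$$X(w)\le c\sqrt{C\,\epsilon_n(w)}\,\Big(\Lambda(\epsilon_n(w))^{3/2}+\log\frac1\delta\Big).$$

The bound holds for all $w$ at once, so it applies to every solver.

*Proof:* Fix $\epsilon>0$ and $\tau\ge1$, and write $\Lambda=\Lambda(\epsilon)$. We first show that, with probability at least $1-4e^{-\tau}$,
$$\sup_{w\in W}\Big|\sum_i\sigma_i\big(h_i(w)-h_i(w^*)\big)\Big|\le cn\rho(\Lambda^{3/2}+\tau).\tag{5}$$

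*The chain.* Put $L=D(D/\rho)^8$, so that $L\ge D\ge\rho$. Define
$$\eta_j=2^{-j}\min\{L,r\},\qquad k_j=r^2/\eta_j^2,\qquad\mathcal G_j=\mathcal G(\eta_j,k_j),$$
and let $J\ge0$ be the first index with $\eta_J\le\rho$. Then
$$J\le c\Lambda,\qquad\eta_j^2H(k_j)=r^2\log\big(e(1+4\eta_j^2/\rho^2)\big)\le cr^2\Lambda.$$
For each $j\le J$, apply Lemma 2 to $\mathcal G_j$ with $M=2r$ and truncation level $4\eta_j$. All these bounds hold with probability at least $1-e^{-\tau}$. Their right-hand sides sum to at most
$$c\sum_{j\le J}\big(r\sqrt{n\Lambda}+\eta_j\sqrt{n\tau}\big)\le cn\rho(\Lambda^{3/2}+\sqrt\tau).\tag{6}$$

Given $w\in W$, Lemma 1 provides $u_j=u(\sigma,g_j)$, with $g_j\in\mathcal G_j$, such that $\|u_j-w\|\le r$ and all $2n$ margins of $u_j$ are within $\eta_j$ of those of $w$. Put $u_{-1}=w^*=u(\sigma,0)$. Then
$$h_i(w)-h_i(w^*)=h_i(w)-h_i(u_J)+\sum_{j=0}^J\big(A_i(u_{j-1},u_j)-A_i(u_j,u_{j-1})\big).$$
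The first difference contributes at most $2n\rho$ to (5). For $j\ge1$, both advantages are at most $3\eta_j$, so truncation at level $4\eta_{j-1}$ or $4\eta_j$ leaves them unchanged. For $j=0$, both $u_{-1}$ and $u_0$ have their tilts in $\mathcal G_0$. Each application of Lemma 2 is used at most three times. Thus (6) covers all the advantages, except for the parts of the two $j=0$ terms that exceed $4\eta_0$.

*The remaining parts.* If $r\le L$, these parts vanish, because the advantages are at most $2r$. Otherwise $\eta_0=L$ and $r>D$. On the event (4), both $w^*$ and $u_0$ satisfy the loss condition of Lemma 3, the latter because $h_i(u_0)-L\le h_i(w)$. With $M=2r$, that lemma bounds each remaining signed sum by
$$cnD\sqrt\tau\,L^{-1/8}+c\sqrt{rDn}\,\tau^{3/4}\le cn\rho\tau.$$
This proves (5).

*Removing the ghost sample.* Given the training set and $w\in W$, the loss difference between $w$ and $w^*$ is bounded by $r$. By Chebyshev's inequality, its ghost average is within $2\rho$ of its mean with probability at least $3/4$. Therefore $\sup_WX\le c\rho(\Lambda^{3/2}+\tau)$ outside an event of probability at most $6e^{-\tau}$.

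Apply this to every $\epsilon=2^l$, $l\in\mathbb Z$, with $\tau=\log(1/\delta)+|l|+3$. The failure probabilities sum to less than $\delta$, and $|l|\le c\Lambda(2^l)$. Rounding $\epsilon_n(w)$ up to a power of two completes the proof. $\square$

### 4.3 Tracking Inequality for the Test Loss

After each new example, Algorithm 1 of Usunier et al. [2010] performs $K$ dual coordinate ascent steps on uniformly chosen known examples, and outputs the average $w^t$ of these iterates. Their Corollary 4 states that, for $0<\epsilon\le4C$, $K=\lceil8C/\epsilon^2\rceil$ and every $T$,
$$\mathbb E\Big[\frac1T\sum_{t=1}^T\epsilon_t(w^t)\Big]\le\epsilon.\tag{7}$$

**Corollary 5** *For the hinge loss and an i.i.d. stream, every sequence of classifiers satisfying (7) with $0<\epsilon\le1$ also satisfies*
$$\mathbb E\Big[\frac1T\sum_{t=1}^T|R(w^t)-R(w_t^*)|\Big]\le c\sqrt{(1+C)\epsilon}\;\Lambda(\epsilon)^{3/2}.$$

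*Proof:* Let $t$ be uniform on $\{1,\dots,T\}$ and put $x=\epsilon_t(w^t)/\epsilon$, so that $\mathbb Ex\le1$. Let $Z\ge0$ be the least value of $\log(1/\delta)$ for which the inequality of Theorem 4 holds at time $t$. Then $\Pr(Z>\tau)\le e^{-\tau}$, so $\mathbb EZ^2\le2$ and $\mathbb E[Z\sqrt x]\le\sqrt2$. Moreover,
$$\sqrt x\,\Lambda(\epsilon x)^{3/2}\le\Lambda(\epsilon)^{3/2}\sqrt x\,(1+|\log x|)^{3/2}\le c\Lambda(\epsilon)^{3/2}(1+x).$$
Take expectations in (2). $\square$

For fixed $C$, it follows that $K=\tilde O(\gamma^{-4})$ steps per example track the test hinge loss of the exact SVM to average precision $\gamma$. This number depends neither on the length of the stream nor on the distribution.

### 4.4 Comparisons

Fix $C$ and the confidence level, and let $\epsilon\le1$. Strong convexity alone gives $X\le2\sqrt{2C\epsilon n}$. With this bound, (7) would require $K$ of order $T^2$ to reach a fixed test precision. Uniform convergence on a ball containing $W$ gives $X=O(\sqrt C)$. The bound of Sridharan et al. [2008] places the regularized test loss of $w$ within $O(\epsilon+C)$ of its minimum, and the uniform stability coefficient of the exact SVM is also $O(C)$.

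The first estimate grows with $n$, and the others do not vanish with $\epsilon$. Theorem 4 has neither defect. Up to logarithms, it replaces the squared norm in the classical bound $\sqrt{\|w\|^2/n}$ by the suboptimality $P_n(w)-P_n(w^*)$.

## 5 Changing the Loss

An *affine piece* of $\ell$ is a maximal interval of positive length on which $\ell$ is affine. Define the worst effect of inexact optimization by
$$\omega(\epsilon)=\sup_{n,Q}\ \mathbb E\sup_{w:\,\epsilon_n(w)\le\epsilon}|R(w)-R(w_n^*)|,$$
where $Q$ ranges over distributions on the unit ball of an infinite-dimensional separable Hilbert space.

**Theorem 6** *Let $\ell$ be admissible and fix any $C>0$. Then $\omega(\epsilon)\to0$ as $\epsilon\to0$ if and only if $\ell$ has no bounded affine piece.*

The intuition is that a training example raises its own margin. Test margins therefore lie to the left of training margins, except where the slope of the loss is zero. A shift to the left stays inside a left half-line, but it can leave a bounded piece.

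In this section, implicit constants may depend on $\ell$ and $C$.

### 5.1 Losses with a Bounded Affine Piece

Let $[p,p']$ be such a piece, with slope $-s$. Then $s>0$, since a zero slope would persist to $+\infty$. Because $\inf\ell<\ell(0)$, there is a point $g>0$ with a subgradient $-s'<0$. Choose $\pi\in(0,1)$ small enough that $\beta^2:=C(\pi sp+(1-\pi)s'g)$ is positive. Put
$$\kappa^2=\min\Big\{\frac14,\frac{p'-p}{2Cs}\Big\},\qquad\nu=Cs\kappa^2.$$

Let $\mathbf e_0,\mathbf e_1,\dots$ be orthonormal. With probability $\pi$, the example is a *probe*
$$z=\frac\xi2\mathbf e_0+\frac p{\beta\sqrt n}\mathbf e_1+\kappa\,\mathbf e_J,$$
where $\xi$ is a fair sign and $J$ is independent and uniform on $\{2,\dots,n^3+1\}$. Otherwise $z=g\,\mathbf e_1/(\beta\sqrt n)$. For large $n$ all norms are at most one. With probability tending to one, the training probes have distinct indices $J$. Consider
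$$w=\beta\sqrt n\,\mathbf e_1+Cs\kappa\sum_{\text{training probes}}\mathbf e_J,\qquad w'=w+2\nu\,\mathbf e_0.$$
Training probes have margin $p+\nu$ under $w$ and $p+\nu\pm\nu$ under $w'$, all in $[p,p']$. The other examples have margin $g$.

Discard $O_P(\sqrt n)$ probes so that the remaining signs $\xi$ sum to zero. Put $\alpha_i=Cs$ on the remaining probes and $\alpha_i=Cs'$ on the other kept examples. For $v\in\{w,w'\}$, bound each kept loss from below by its supporting line at $v$, and each discarded loss by zero. This gives
$$P_n(v)-P_n(w^*)\le\frac12\Big\|v-\sum_{\rm kept}\alpha_iz_i\Big\|^2+C\sum_{\rm discarded}\ell_i(v).$$
The vector inside the norm has coordinates $O_P(1)$ on $\mathbf e_0$ and, by the choice of $\beta$, on $\mathbf e_1$. Its other nonzero coordinates equal $Cs\kappa$, one for each discarded probe. The discarded losses are bounded. Hence $\epsilon_n(w)$ and $\epsilon_n(w')$ are $O_P(n^{-1/2})$.

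A test probe has an unseen index with probability $1-o(1)$. Its margin is then $p$ under $w$ and $p\pm\nu$ under $w'$. Therefore
$$R(w')-R(w)\to\pi\Big(\frac{\ell(p-\nu)+\ell(p+\nu)}2-\ell(p)\Big).$$
This limit is positive because the piece is maximal. For every $\epsilon>0$, $\omega(\epsilon)$ is at least half of it. This proves necessity.

### 5.2 Losses without a Bounded Affine Piece

The assumption on $\ell$ enters only through the following lemma.

**Lemma 7** *Let $\ell$ be admissible with no bounded affine piece. For every $\zeta>0$ there is $\beta>0$ with the following property. If $s\in\partial\ell(x)$, $\ \ell(y)-\ell(x)-s(y-x)\le\beta$ and $\operatorname{dist}(\theta,[Cs,0])\le\beta$, then*
$$\big|\ell(y+\theta)-\ell(y)-\ell(x+\theta)+\ell(x)\big|\le\zeta.$$

*Proof:* Take counterexamples with $\beta\to0$. Along a subsequence, $(x,y,s,\theta)$ converges to $(\bar x,\bar y,\bar s,\bar\theta)$, with $\bar x,\bar y\in[-\infty,\infty]$ and $\bar\theta\in[C\bar s,0]$. The slopes of $\ell$ have limits at $\pm\infty$, so the increment $\ell(x+\theta)-\ell(x)$ extends continuously to infinite $x$. It suffices to show that the limiting increments at $\bar x$ and $\bar y$ agree. This is clear if $\bar x=\bar y$ or $\bar s=0$.

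Otherwise, the function $m\mapsto\ell(m)-\ell(x)-s(m-x)$ lies in $[0,\beta]$ between $x$ and $y$. So $\ell$ is affine with slope $\bar s<0$ between $\bar x$ and $\bar y$. The corresponding piece is unbounded, and since $\ell\ge0$ it is a left half-line. As $\bar\theta\le0$, both increments equal $\bar s\bar\theta$. $\square$

To prove sufficiency, take any sequence of triples $(\epsilon,n,Q)$ with $\epsilon\to0$. All limits below are along this sequence. By (2), it suffices to prove $\mathbb E\sup_WX\to0$. Since $X\le2r$ on $W$, we may assume $n\to\infty$.

**Step 1: truncation.** For $L\ge1$, let $\phi(m,\delta)$ be $\ell(m+\delta)-\ell(m)$ clipped to $[-4L,4L]$. Clipping removes from the loss difference between $w$ and $w^*$ two terms of the form treated in Lemma 3. Introduce the ghost sample by Jensen's inequality, apply (4) and Lemma 3 with $M=2\sqrt{Dn}$, and integrate over $\tau$. The two terms contribute $O(L^{-1/8}+n^{-1/4})$ to $\mathbb E\sup_WX$.

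Write $m_i=\langle w^*,z_i\rangle$ and $\Delta=w-w^*$. It remains to show, for each fixed $L$, that
$$\mathbb E\sup_{w\in W}\Big|\mathbb E_Q\,\phi(\langle w^*,z\rangle,\langle\Delta,z\rangle)-\frac1n\sum_{i=1}^n\phi(m_i,\langle\Delta,z_i\rangle)\Big|\to0.\tag{8}$$

**Step 2: choosing a scale.** Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\mathbb E_Q[z\otimes z]$. Their sum is at most one. Put $d_j=\lfloor n/2^j\rfloor$ and $J=\lfloor\log_2\min\{n,\epsilon^{-1/2}\}\rfloor$.

Each interval $(d_{j+1},d_j]$ contains at least $d_j/2$ indices, so $\sum_{j\le J}d_j\lambda_{d_j}\le2$. Since $\sum_{\sqrt J\le j\le J}1/j\to\infty$, we can choose $j\in[\sqrt J,J]$ with $jd_j\lambda_{d_j}\to0$. Write $d=d_j$. Then also $jd/n\to0$ and $\epsilon n/d\le2\sqrt\epsilon$. We can therefore choose an integer $k$ such that
$$jd=o(k),\qquad k(\lambda_d+1/n)\to0,\qquad\epsilon n=o(k).\tag{9}$$

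Let $V$ be the span of the first $d$ eigenvectors, $\Pi$ the projection onto $V^\perp$, and $a=w^*-\Pi w^*$. Round the $d$ coordinates of $a$ to neighboring multiples of $d/n$, independently and without bias, and call the result $\hat a$. For any $z$ in the unit ball, the expectation over the rounding satisfies
$$\mathbb E\langle\hat a-a,z\rangle^2\le(d/n)^2.\tag{10}$$
By (1), the integer vector $n\hat a/d$ has $\ell_1$ norm $O(d(n/d)^{3/2})$. Thus $\hat a$ belongs to a deterministic set of size $e^{O(jd)}=e^{o(k)}$.

**Step 3: removing a block.** Let $I$ be a uniformly random $k$-subset of $U=\{1,\dots,n\}$, let $S=U\setminus I$, and let $i$ be uniform in $I$. For $A\subseteq U$, let $P_A$ be the cost restricted to the examples in $A$, with minimizer $w_A$. Let $b_A$ minimize $P_A(\hat a+b)$ over $b\in V^\perp$. We claim that, for $A\in\{U,\ U\setminus i,\ S\cup i,\ S\}$,
$$\mathbb E\|w_A-w^*\|^2=O(k),\qquad\mathbb E\|b_A-\Pi w^*\|^2=O(k).\tag{11}$$

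Optimality gives $w^*=\sum_l\alpha_lz_l$, where $\alpha_l=-Cs_l\in[0,C]$ and $s_l\in\partial\ell(m_l)$. So $w^*$ minimizes $P_A$ tilted by $\sum_{l\notin A}\alpha_lz_l$, and strong convexity gives
$$\|w_A-w^*\|\le\Big\|\sum_{l\notin A}\alpha_lz_l\Big\|.\tag{12}$$
The complement of $A$ is a uniformly random set of a fixed size at most $k$. The right-hand side therefore has conditional mean square at most $kC^2+(k/n)^2\|w^*\|^2=O(k)$.

Next, $P_n(\hat a+b_U)\le P_n(\hat a+\Pi w^*)$. By (10) and unbiasedness, the latter exceeds $P_n(w^*)$ by $O(d)$ in expectation. Hence $\mathbb E\|b_U-\Pi w^*\|^2=O(d)$, and in particular $\mathbb E\|b_U\|^2=O(n)$. Repeating the argument of (12) inside $V^\perp$ gives $\mathbb E\|b_A-b_U\|^2=O(k)$. This proves (11).

**Step 4: a substitute for $w^*$.** Put $\hat w=\hat a+\Pi w_S$. It depends on the examples in $I$ only through $\hat a$. By (9), (10) and (11),
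$$\mathbb E\,\mathbb E_Q|\langle\hat w-w^*,z\rangle|\le d/n+O(\sqrt{k\lambda_d})\to0.\tag{13}$$
For $l\in I$ let $\theta_l=\langle\hat w-w^*,z_l\rangle$. We claim that
$$\operatorname{dist}(\theta_i,[-\alpha_i,0])\to0\quad\text{in probability}.\tag{14}$$
By (10), we may replace $\theta_i$ with $\theta_i'=\langle\Pi(w_S-w^*),z_i\rangle$.

For the lower bound, write
$$\theta_i'=\langle\Pi(w_S-w_{U\setminus i}),z_i\rangle+\langle\Pi(w_{U\setminus i}-w^*),z_i\rangle.$$
The vector in the first term is independent of $z_i$, so that term has mean square $O(k\lambda_d)\to0$. The second term is at least $-\alpha_i$ by (12).

For the upper bound, write
$$\theta_i'=\langle\Pi w_S-b_S,z_i\rangle+\langle b_S-b_{S\cup i},z_i\rangle+\langle b_{S\cup i}-\Pi w^*,z_i\rangle,$$
and treat the terms in order.

1. Condition on $I$ and on the examples in $S$. The vector $v=\Pi w_S-b_S\in V^\perp$ is a function of $\hat a$, so it has $e^{o(k)}$ possible values. By Hoeffding's inequality and a union bound, all of them satisfy
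$$\frac1k\sum_{l\in I}\min\{1,|\langle v,z_l\rangle|\}\le\sqrt{\lambda_d}\,\|v\|+o_P(1).$$
By (9) and (11), the first term tends to zero in probability.

2. Adding the strong convexity inequalities at $b_S$ and $b_{S\cup i}$ gives
$$\|b_S-b_{S\cup i}\|^2\le C\big(\ell_i(\hat a+b_S)-\ell_i(\hat a+b_{S\cup i})\big).$$
Since $\ell$ is nonincreasing, the second term is nonpositive.

3. Condition on the sample, $\hat a$ and $I\setminus i$. This fixes $v=b_{S\cup i}-\Pi w^*\in V^\perp$, while $i$ is uniform over $n-k+1\ge n/2$ indices. The conditional mean of $|\langle v,z_i\rangle|$ is at most $2\chi\|v\|$, where $\chi$ is the supremum of $\frac1n\sum_l|\langle u,z_l\rangle|$ over unit vectors $u\in V^\perp$. By (3), $\mathbb E\chi^2=O(\lambda_d+1/n)$. By (9) and (11), the third term tends to zero in mean.

This proves (14).

**Step 5: from test to training.** Put $\delta_l=\langle\Delta,z_l\rangle$. We prove (8) through four comparisons, each with an error whose supremum over $W$ tends to zero in mean:
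$$\begin{aligned}\mathbb E_Q\,\phi(\langle w^*,z\rangle,\langle\Delta,z\rangle)&\approx\mathbb E_Q\,\phi(\langle\hat w,z\rangle,\langle\Delta,z\rangle)\approx\frac1k\sum_{l\in I}\phi(m_l+\theta_l,\delta_l)\\&\approx\frac1k\sum_{l\in I}\phi(m_l,\delta_l)\approx\frac1n\sum_{l\in U}\phi(m_l,\delta_l).\end{aligned}$$

The first follows from (13), since $\phi$ is 2-Lipschitz in $m$.

For the second, condition on $I$ and on the examples in $S$. The function $\phi(m,\cdot)$ is 1-Lipschitz, vanishes at zero and is bounded by $4L$. Apply the i.i.d. form of (3) to each of the $e^{o(k)}$ possible values of $\hat w$. The error is $O(r/\sqrt k)+o(1)$, which tends to zero by (9).

For the third, let $E_l=\ell(m_l+\delta_l)-\ell(m_l)-s_l\delta_l\ge0$. The identity
$$P_n(w)-P_n(w^*)=\tfrac12\|\Delta\|^2+C\sum_lE_l$$
shows that, for each fixed $\beta>0$ and every $w\in W$, at most $\epsilon n/\beta=o(k)$ indices have $E_l>\beta$. By (14), the expected fraction of $I$ with $\operatorname{dist}(\theta_l,[Cs_l,0])>\beta$ also tends to zero. On all other indices, Lemma 7 bounds the error by $\zeta$. Since $\phi$ is bounded and $\zeta$ is arbitrary, the comparison follows.

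For the fourth, condition on the sample. The error is at most the difference between the averages over $I$ and over $S$. By Jensen's inequality, we may replace $S$ with a random $k$-subset of $S$. Pair this subset with $I$, swap the pairs at random, and apply (3). The error is $O(r/\sqrt k)\to0$.

This proves (8) and Theorem 6. $\square$

## 6 Examples

Both examples use the hinge loss.

### 6.1 Optimality of the Rate

Let $Q$ be uniform on $2n$ orthonormal vectors. At least $n$ of them are absent from the sample, and $w^*$ is orthogonal to these. Obtain $w$ by subtracting from $w^*$ the sum of $n$ absent vectors, multiplied by $\sqrt{2C\epsilon}$. The training margins do not change, $\epsilon_n(w)=\epsilon$, and
$$X(w)=R(w)-R(w^*)=\sqrt{C\epsilon/2}.$$
Theorem 4 is therefore tight up to its logarithmic factors, for all $n$, $C$ and $\epsilon$.

### 6.2 The Misclassification Rate

In dimension one, let $z=1/9$ with probability $0.9$ and $z=-1$ otherwise. Let $n_+$ and $n_-$ be the corresponding sample counts. Since $9h(w/9)+h(-w)\ge10$ for every $w$,
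$$\frac{P_n(w^*)}{Cn}\ge\frac{10}n\min\{n_+/9,\ n_-\}=1-O_P(n^{-1/2}).$$
For fixed $C$, both $w=1$ and $w=-1$ have normalized cost $1+O_P(n^{-1/2})$, so both are $O_P(n^{-1/2})$-accurate. Their misclassification rates are $0.1$ and $0.9$. No accuracy requirement independent of $n$ can thus force the misclassification rate to match that of the exact SVM.

## 7 Conclusion

On i.i.d. data with fixed $C$, a constant optimization accuracy suffices to reproduce the test hinge loss of the exact SVM to any prescribed precision, even when that SVM overfits. The tracking guarantee of Usunier et al. [2010] thereby becomes a guarantee on test loss. Among admissible losses, accuracy carries over uniformly exactly when there is no bounded affine piece. Three questions remain open: whether the logarithms in Theorem 4 are needed, what the rates are for the other losses of Theorem 6, and what survives when the teacher selects examples adaptively.
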